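# Diminishing Batch Normalization at Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Normalization (BN) gives every layer of a network unit scale, however deep the network is. Diminishing batch normalization (DBN), introduced by Ma and Klabjan, replaces the batch statistics by moving averages, so each layer adjusts to an input that the layers below it are still rescaling. We ask whether DBN normalizes uniformly in the depth. We answer this for three models: arbitrary ReLU networks with one scale statistic per layer, wide random networks with centered weight rows, and orthogonal linear networks. Let $\alpha$ be the averaging weight, $L$ the depth, and $\delta\le\alpha/4$ the relative change of the true statistics per iteration. Up to absolute constants, the worst-case mean squared scale error is
$$\min\Big\{1,\ \frac{\delta^2}{\alpha^2}\min\Big(L,\frac1\alpha\Big)\Big\}.$$
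Thus one layer needs $\delta\ll\alpha$, while all depths together need exactly $\delta\ll\alpha^{3/2}$. For fixed weights, we find the exact threshold at which summable averaging weights normalize the deep layers of a mis-scaled network, even though they never normalize its first layer. The analysis is nonlinear and rests on an entropy inequality that telescopes over the layers.

## 1 Introduction

If each layer of a network multiplies the scale of its input by $c\neq1$, the signal explodes or vanishes like $c^L$. BN (Ioffe and Szegedy, 2015) removes this problem in one forward pass, because every neuron is divided by its current standard deviation.

Ma and Klabjan (2017) divide instead by a moving average of past standard deviations, with weight $\alpha_m$ at iteration $m$. For one normalized layer and sufficiently fast decaying, summable $\alpha_m$, they prove that the averages converge and the gradient tends to zero. They expect additional layers to require mainly additional notation. In their experiments $\alpha_m=1/m^2$ works about as well as BN, while $\alpha_m=0$ fails.

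These results leave open whether a deep stack of DBN layers is normalized at all. A moving average lags behind its target, and lags in $L$ layers multiply. Moreover, every correction in one layer changes the target of all later layers. An induction over the layers therefore gives bounds that are exponential in $L$. We show that, when the weight layers do not themselves amplify scale errors, the true cost of depth is linear in $L$ and stops growing at $L=1/\alpha$.

**Contributions.** Our main contribution is the sharp dependence of the normalization error of DBN on the depth, in the models of Section 4.1.

- We prove an entropy inequality whose contraction factor does not depend on the depth. It holds at any distance from the normalized state.
- For fixed weights and a per-layer mis-scaling $c$, we show that the limiting scale of layer $\ell$ tends to $1$ as $\ell\to\infty$ if $c>\prod_m(1-\alpha_m)$. Otherwise it tends to $0$.
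- For moving weights, we give matching upper and lower bounds on the error. If the statistics drift by $m^{-k}$ and $\alpha_m=m^{-h}$, with $0<h<k\le1$, normalization is guaranteed uniformly in the depth exactly when $h<2k/3$.

Section 2 discusses earlier work, and Section 3 gives the model and the algorithm. Section 4 states the results, which Section 5 illustrates. All proofs are in the Appendix.

## 2 Literature Review

Several normalization methods use running statistics in training. Ioffe (2017) combines them with batch statistics. Yan et al. (2020) use running second moments together with centered weights, and analyze the average of a single sequence of statistics. Chiley et al. (2019) observe that errors in the statistics can make activations grow exponentially with depth. They name the network-wide growth or decay of the weights as one source of such errors, and add a separate scaling step as a safeguard. We show that, in our models and with full-batch statistics, the averages alone prevent this growth if they are updated in the right order.

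The closest quantitative results come from compositional optimization. Lian and Liu (2018, Lemma 1) bound the error of running statistics in a multilayer network. For stepsizes $m^{-k}$ and averaging weights $m^{-h}$, their drift term is essentially $m^{2h-2k}$, with the depth held fixed. Balasubramanian et al. (2022) obtain rates for nested moving averages whose exponents do not depend on the number of levels. Their constants are exponential in that number, and their Lyapunov function gives level $j$ a weight of order $2^j$ even for 1-Lipschitz maps. Both works allow more general layers than we do, as well as sampling noise. Neither gives a bound uniform in the depth or a matching lower bound.

Our wide and orthogonal models follow the theory of signal propagation (Saxe et al., 2014; Poole et al., 2016). Yang et al. (2019) and Meterez et al. (2024) develop this theory for exact batch statistics, where the scale of each neuron is correct by construction. The latter use a log-determinant potential, as we do in the orthogonal model.

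The accumulation of disturbances along a chain of controllers is studied under the name string stability (Swaroop and Hedrick, 1996). Gorinevsky and Farber (2004) analyze power transients in networks of optical amplifiers by linearization. We borrow two standard tools: the bias–variance identity for Bregman divergences (see Banerjee et al., 2005) and the slowly modulated wave of Whitham (1974).

## 3 Model and Algorithm

The network has $L$ layers of $D$ neurons and is evaluated on a training set $X_1,\dots,X_N$. With $y_0=X$ and activation function $a$, layer $\ell$ computes
$$z_\ell=a(W_\ell\,y_{\ell-1}),\qquad y_{\ell,j}=\frac{z_{\ell,j}-\mu_{\ell,j}}{\sigma_{\ell,j}}.$$
This is the layer of Ma and Klabjan with $\gamma=1$ and $\beta=\epsilon_B=0$. Let $S_{\ell,j}$ be the $p$-th power of the standard deviation of $z_{\ell,j}$ over the training set. The choice $p=1$ gives their update, and $p=2$ gives the usual running variance.

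### 3.1 Algorithm

With several layers, one must choose an order for the updates. We use the order that reproduces the forward pass of BN when $\alpha_m=1$.

**Algorithm 1** (DBN with $L$ layers)

1. Initialize $W^{(0)}$, $\mu^{(0)}$ and $\sigma^{(0)}>0$.
2. For $m=1,2,\dots$, obtain new weights $W^{(m)}$, for example by a gradient step. Then, for $\ell=1,\dots,L$:
   - compute $z_\ell$ from the already updated lower layers;
   - set $\mu_\ell\leftarrow(1-\alpha_m)\mu_\ell+\alpha_m\,\mathrm{mean}(z_\ell)$ and $\sigma_\ell^p\leftarrow(1-\alpha_m)\sigma_\ell^p+\alpha_mS_\ell$.

Throughout, $0<\alpha_m<1$. We write $P_m=\prod_{n=1}^m(1-\alpha_n)$ and $P=\lim_m P_m$. Thus $P>0$ exactly when $\sum_m\alpha_m<\infty$.

Let $S^*$ be the value that $S$ takes in the BN network with the same weights. We assume $S,S^*>0$. For each neuron, define
$$r=\frac{S}{\sigma^p},\qquad s=\frac{\sigma^p}{S^*},\qquad \rho=\frac{S}{S^*},\qquad \kappa^{(m)}=\frac{S^{*(m-1)}}{S^{*(m)}}.$$
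The output of the neuron has standard deviation $r^{1/p}$, so the goal is $r=1$. The ratio $s$ measures the error of the stored statistic, and $\rho$ measures the error inherited from lower layers. The drift $\kappa$ depends only on the weights and the data. The update becomes
$$s^{(m)}=(1-\alpha_m)\kappa^{(m)}s^{(m-1)}+\alpha_m\rho^{(m)},\qquad r^{(m)}=\rho^{(m)}/s^{(m)}.\tag{1}$$
We study scales only. In the models below, the stored means do not affect them.

## 4 General Case

Let $\Phi(t)=t-1-\log t\ge0$, and let $\langle\cdot\rangle$ denote the average over the neurons of a layer.

### 4.1 Assumptions

**Assumption 1 (no amplification between layers).** For every $\ell$ and $m$,
$$\sum_{i=1}^{\ell}\big\langle\Phi(\rho_i^{(m)})\big\rangle\le\sum_{i=1}^{\ell-1}\big\langle\Phi(r_i^{(m)})\big\rangle .$$

Some condition on the layers is necessary, as Example 3 shows. We verify this one in three models.

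**(A) Pooled statistics.** The activation is positively homogeneous, such as ReLU, and the weights and data are arbitrary. There is no centering, and each layer stores a single $\sigma_\ell$. Here $S_\ell$ is the $p$-th power of the root mean square of $z_\ell$ over neurons and samples.

**(B) Wide networks.** Each neuron has its own $\mu$ and $\sigma$, with a common deterministic initial value in each layer. The inputs are independent standard Gaussian vectors, and
$$W_\ell^{(m)}=w_\ell^{(m)}D^{-1/2}G_\ell^{(m)}\Pi,\qquad \Pi=I-\mathbf 1\mathbf 1^\top/D .$$
The numbers $w_\ell^{(m)}>0$ are arbitrary, and each $G^{(m)}_\ell$ has independent standard Gaussian entries. The sequences $(G_\ell^{(m)})_m$ are independent of each other and of the inputs, with any dependence on $m$.

The activation is Lipschitz. For $Z\sim N(0,1)$ and $u>0$, the standard deviation $v(u)$ of $a(uZ)$ is positive and nondecreasing, and $v(u)/u$ is nonincreasing. ReLU and tanh qualify. We let $D,N\to\infty$ at fixed $\ell$ and $m$. The Appendix shows that the statistics converge, with
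$$S_\ell=v\big(w_\ell\,r_{\ell-1}^{1/p}\big)^p,\qquad r_0=1.\tag{2}$$
Model (B) means this limiting recursion, in which $S_\ell^*=v(w_\ell)^p$.

**(C) Orthogonal networks.** The activation is the identity and $p=2$. The inputs have identity covariance, and each $W_\ell^{(m)}$ has nonzero orthogonal rows. The width is finite. The row norms and the initial statistics may differ from neuron to neuron.

We call a run in one of these models *homogeneous* if $a$ is positively homogeneous, each $W_\ell^{(m)}$ is a positive multiple of $W_\ell^{(0)}$, and $s_{\ell,j}^{(0)}$ does not depend on $j$.

**Proposition 2.** *Assumption 1 holds in models (A), (B) and (C). In a homogeneous run, the ratios do not depend on the neuron, and*
$$s_\ell^{(m)}=(1-\alpha_m)\kappa_\ell^{(m)}s_\ell^{(m-1)}+\alpha_mr_{\ell-1}^{(m)},\qquad r_\ell^{(m)}=r_{\ell-1}^{(m)}/s_\ell^{(m)},\qquad r_0^{(m)}=1.\tag{3}$$

The next assumption is used only for moving weights.

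**Assumption 3 (slowly varying schedules).** The sequences $\alpha_m$ and $\delta_m$ are positive and nonincreasing, with $4\delta_m\le\alpha_m\le1/4$. For $m\ge2$,
$$\alpha_m\ge e^{-\alpha_m/8}\alpha_{m-1},\qquad \delta_m\ge e^{-\alpha_m/8}\delta_{m-1}.$$

The number $\delta_m$ will bound the drift $|\kappa^{(m)}-1|$. It is proportional to the stepsize when the gradients are bounded and $\log S^*$ is Lipschitz in the weights.

### 4.2 Convergence Analysis

We begin with the entropy inequality. Put $F_\ell^{(m)}=\sum_{i\le\ell}\langle\Phi(s_i^{(m)})\rangle$.

**Theorem 4.** *Under Assumption 1, for all $\ell,m\geq1$,*
$$F_\ell^{(m)}+\alpha_m\big\langle\Phi(r_\ell^{(m)})\big\rangle+\frac{\alpha_m^2}{2}\sum_{i\le\ell}\big\langle(r_i^{(m)}-1)^2\big\rangle\le(1-\alpha_m)\sum_{i\le\ell}\big\langle\Phi(\kappa_i^{(m)}s_i^{(m-1)})\big\rangle.\tag{4}$$
*In particular, for fixed weights, $F_\ell^{(m)}+\alpha_m\langle\Phi(r_\ell^{(m)})\rangle\le P_mF_\ell^{(0)}$.*

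Suppose that the weights are fixed and every initial statistic is off by a bounded factor. The initial output scale may then be exponential in $L$, but $F_L^{(0)}=O(L)$. Hence, for constant $\alpha$, every layer satisfies $\langle\Phi(r_\ell)\rangle\le\epsilon$ after $O(\alpha^{-1}\log(L/\alpha\epsilon))$ iterations.

For summable $\alpha_m$, the bound does not tend to zero. The following result shows that depth can then complete the normalization. Since a layer does not depend on those above it, we may take $L=\infty$.

**Theorem 5.** *Consider a homogeneous run with fixed weights and $s_\ell^{(0)}=1/c$ for all $\ell$, so that $r_\ell^{(0)}=c^\ell$. The limits $\bar r_\ell=\lim_m r_\ell^{(m)}$ exist, and the following hold.*

1. *If $c>P$, then $\sum_{\ell=1}^\infty\Phi(\bar r_\ell)<\infty$. In particular, $\bar r_\ell\to1$.*
2. *If $c\le P$, then $\bar r_\ell\le(c/P)^\ell$ and $\bar r_\ell\to0$.*

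The first layer has $1/\bar r_1=1+P(1/c-1)$, so it is not normalized when $P>0$ and $c\ne1$. Nevertheless, every positive schedule removes an exponential explosion, and the error summed over all layers is finite. Exponential decay is removed only when $P<c$.

We turn to moving weights. A *window* is a block $I=\{n+1,\dots,n'\}$ of iterations with $1\le\sum_{m\in I}\alpha_m\le2$, so its length is the memory of the moving average. With $\alpha_I=\alpha_{n+1}$ and $\delta_I=\delta_{n+1}$, define
$$\mathrm{Err}(I)=\sum_{m\in I}\frac{\alpha_m}{L}\sum_{\ell=1}^L\Big\langle\big(\sqrt{r_\ell^{(m)}}-1\big)^2\Big\rangle,\qquad K(I)=\frac{\delta_I^2}{\alpha_I^2}\min\Big(L,\frac1{\alpha_I}\Big).$$
A run is *admissible* if $s^{(0)}=1$ and $|\kappa^{(m)}-1|\le\delta_m$ for every neuron and every $m$. We can now state the main theorem.

**Theorem 6.** *Under Assumption 3, the following hold for every depth $L$ and every window $I$.*

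1. *Every admissible run that satisfies Assumption 1 has $\mathrm{Err}(I)\le42\min\{1,K(I)\}$.*
2. *In each of the models (A), (B), (C) with positively homogeneous activation, and from any initial weights of that model, there is an admissible homogeneous run with $\mathrm{Err}(I)\ge c_0\min\{1,K(I)\}$. Here $c_0>0$ is an absolute constant.*

The upper bound does not depend on how the weights are produced. The lower bound is a worst case over weight sequences with the prescribed drift, and we do not claim that gradient descent on a fixed loss generates it. It is attained by a wave of scale errors traveling through the layers. At large depth, this wave has wavelength and period of order $\alpha^{-1/2}$, and a drift of order $\alpha^{3/2}$ builds it up to constant amplitude.

**Corollary 7.** *Let $\alpha_m=(m+m_0)^{-h}$ and $\delta_m=(m+m_0)^{-k}$, with $0<h<k\le1$ and $m_0$ large. Consider any of the models in Theorem 6(2), and windows starting at iteration $m$. At each fixed depth, the worst-case error tends to zero as $m\to\infty$. Its supremum over all depths is of order $\min\{1,(m+m_0)^{3h-2k}\}$, and tends to zero if and only if $h<2k/3$.*

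## 5 Examples

**Example 1 (the threshold for ReLU).** Take model (B) with ReLU, $p=1$, fixed weights, $w_\ell=w$ and $\sigma^{(0)}=1$. Then $c=w\sqrt{(1-1/\pi)/2}$. The schedule $\alpha_m=(m+1)^{-3}$, which meets the schedule conditions of Ma and Klabjan, has $P\approx0.809$. For $w=\sqrt2$ we have $c\approx0.826$, and the deep layers become normalized. For $w=1$ we have $c\approx0.584$, and the signal still vanishes exponentially. The schedule $(m+1)^{-2}$ has $P=1/2$ and handles both cases.

**Example 2 (the order of the updates).** Suppose that all layers measure their statistics before any layer is updated. In the setting of Theorem 5, this replaces $r_{\ell-1}^{(m)}$ by $r_{\ell-1}^{(m-1)}$ in the first equation of (3). Then $s_\ell^{(1)}\ge\alpha_1c^{\ell-1}$, and so $s_\ell^{(m)}\ge\alpha_1P_mc^{\ell-1}$. Consequently,
$$r_L^{(m)}\le(\alpha_1P_m)^{-L}c^{-L(L-1)/2}.$$
For $c>1$, a summable schedule turns the explosion into superexponential decay. A constant schedule needs at least order $L$ iterations to normalize the last layer, against order $\log L$ for Algorithm 1.

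**Example 3 (amplifying layers).** Take a linear network with $D=2$, $p=1$, inputs $(t,t)$ of unit variance, and
$$W_\ell=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$
Start from exact statistics, and divide the two rows of $W_1$ by $1-\delta$ and $1+\delta$. To first order in $\delta$, each later matrix triples the antisymmetric error, and each update (1) multiplies it by $1-\alpha$. Hence
$$r^{(1)}_{\ell,1}=1+3^{\ell-1}(1-\alpha)^\ell\delta+O_\ell(\delta^2).$$
So Theorem 6(1) is false without Assumption 1.

**Future Directions.** Our analysis uses full-batch statistics, and sampling noise remains to be included. A second question concerns ReLU networks with uncentered weight rows, where errors in the means feed into the scales. A third is whether training on a fixed loss can excite the waves behind the lower bound.

## Appendix A: Proofs

### Preliminary Results

From $\Phi(t)=\int_1^t\frac{u-1}{u}\,du$ and $\log t\le2(\sqrt t-1)$, we have
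$$\frac{(t-1)^2}{2\max(1,t)}\le\Phi(t)\le\frac{(t-1)^2}{2\min(1,t)},\qquad(\sqrt t-1)^2\le\min\{\Phi(t),(t-1)^2,1+t\}.\tag{5}$$

**Lemma 8.** *Let $A,B>0$ and $0<\alpha<1$. Put $s=\alpha A+(1-\alpha)B$ and $r=A/s$. Then*
$$\Phi(s)+\alpha\Phi(r)+\tfrac{\alpha^2}2(r-1)^2\le\alpha\Phi(A)+(1-\alpha)\Phi(B).$$

*Proof.* Let $u=B/s$, so that $\alpha r+(1-\alpha)u=1$. Then
$$\alpha\Phi(A)+(1-\alpha)\Phi(B)=\Phi(s)+\alpha\Phi(r)+(1-\alpha)\Phi(u),$$
since both sides equal $s-1-\alpha\log A-(1-\alpha)\log B$. We have $u\le1/(1-\alpha)$ and $(1-\alpha)(u-1)=\alpha(1-r)$. So (5) gives $(1-\alpha)\Phi(u)\ge\alpha^2(r-1)^2/2$. $\square$

**Lemma 9.** *If $|\kappa-1|\le\delta\le\alpha/4$, then for all $s>0$,*
$$(1-\alpha)\Phi(\kappa s)\le(1-\alpha/2)\Phi(s)+2\delta^2/\alpha.$$

*Proof.* For all positive $\kappa$ and $s$,
$$\Phi(\kappa s)=\Phi(s)+\Phi(\kappa)+(\kappa-1)(s-1).$$
Using $1-t$ in place of $\kappa$ and $\Phi\geq0$, we get $t(s-1)\le\Phi(s)+\Phi(1-t)$ for $t<1$. Take $t=2(\kappa-1)/\alpha$. Then $|t|\le1/2$, and (5) gives $\Phi(1-t)\le t^2$ and $\Phi(\kappa)\le\delta^2$. Therefore
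$$\Phi(\kappa s)\le(1+\alpha/2)\Phi(s)+(2+\alpha)\delta^2/\alpha.$$
Multiplying by $1-\alpha$ gives the claim. $\square$

### Proof of Proposition 2

**Model (A).** Let $y_\ell^*$ be the output of layer $\ell$ in the BN network. Suppose that $y_{\ell-1}=r_{\ell-1}^{1/p}y^*_{\ell-1}$, which holds for $\ell=1$ with $r_0=1$. Homogeneity gives $S_\ell=r_{\ell-1}S_\ell^*$ and $y_\ell=r_\ell^{1/p}y_\ell^*$. By induction, $\rho_\ell=r_{\ell-1}$ for every $\ell$. This gives Assumption 1 with equality, and also (3).

**Model (B).** We first justify (2). Let $\Gamma_\ell$ be the Gram matrix of the vectors $D^{-1/2}\Pi y_\ell(X_t)$, $t\le N$. We show by induction on $\ell$ that, at every iteration, $(\Gamma_\ell)_{11}\to r_\ell^{2/p}$ and $(\Gamma_\ell)_{12}\to0$ in $L^1$. Here $r_\ell$ is given by the limiting recursion. For $\ell=0$ this is the law of large numbers.

Given the lower layers, the preactivation vectors $(h_{j1},\dots,h_{jN})$ of the neurons $j$ are independent, with law $N(0,w_\ell^2\Gamma_{\ell-1})$. Put $u=w_\ell r_{\ell-1}^{1/p}$. By the induction hypothesis, $(h_{j1},h_{j2})$ converges in law to two independent $N(0,u^2)$ variables, and $h_{j1}^2$ is uniformly integrable.

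The samples are exchangeable. A variance computation therefore gives $N^{-1}\sum_tg(h_{jt})\to\mathbb Eg(uZ)$ in $L^2$ for bounded continuous $g$. By truncation, this holds in $L^1$ for continuous $g$ of at most quadratic growth. Take $g=a$ and $g=a^2$. The sample mean and standard deviation of neuron $j$ then converge in probability to $\mathbb Ea(uZ)$ and $v(u)$. They converge in $L^2$ as well, because their squares are bounded by the sample mean of $a^2$. Their laws do not depend on $j$. This proves (2).

The stored $\mu_{\ell,j}$ and $\sigma^p_{\ell,j}$ are finite convex combinations of such statistics and the initial values. Hence $\mu_{\ell,j}\to\bar\mu$ in $L^2$ and $\sigma_{\ell,j}\to\bar\sigma$ in probability, uniformly in $j$, with deterministic limits. Also $\sigma_{\ell,j}^p\ge P_m(\sigma_\ell^{(0)})^p>0$. By uniform integrability, $y_{\ell,j}(X_t)$ differs from $(a(h_{jt})-\bar\mu)/\bar\sigma$ by $o(1)$ in $L^2$, uniformly in $j$.

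The latter variables are conditionally independent and identically distributed in $j$, with uniformly integrable squares. The law of large numbers gives $(\Gamma_\ell)_{11}\to v(u)^2/\bar\sigma^2=r_\ell^{2/p}$ and $(\Gamma_\ell)_{12}\to0$ in $L^1$. This completes the induction.

By (2), $\rho_\ell=\big(v(w_\ell r_{\ell-1}^{1/p})/v(w_\ell)\big)^p$. The two monotonicity conditions on $v$ place this number between $1$ and $r_{\ell-1}$. Hence $\Phi(\rho_\ell)\le\Phi(r_{\ell-1})$, which gives Assumption 1. If $a$ is positively homogeneous, then $v$ is linear and $\rho_\ell=r_{\ell-1}$, which gives (3).

**Model (C).** Write $W_\ell=\mathrm{diag}(d)R$, with $R$ orthogonal and $d>0$. In the BN network every layer has identity covariance, so $S^*_{\ell,j}=d_j^2$. Let $C_\ell$ be the covariance of $y_\ell$ and put $M_\ell=RC_{\ell-1}R^\top$. Then
$$C_\ell=\mathrm{diag}(s_\ell)^{-1/2}M_\ell\,\mathrm{diag}(s_\ell)^{-1/2}.$$
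The diagonals of $M_\ell$ and $C_\ell$ are $\rho_\ell$ and $r_\ell$.

Let $\Psi(C)=(\operatorname{tr}C-\log\det C-D)/D$. Then $\Psi(C_0)=0$ and $\Psi(M_\ell)=\Psi(C_{\ell-1})$. Moreover,
$$\Psi(C_\ell)-\Psi(M_\ell)=\langle r_\ell-\rho_\ell+\log s_\ell\rangle=\langle\Phi(r_\ell)-\Phi(\rho_\ell)\rangle.$$
Hadamard's inequality $\det M_\ell\le\prod_j\rho_{\ell,j}$ now gives
$$\langle\Phi(\rho_\ell)\rangle\le\Psi(M_\ell)=\sum_{i<\ell}\langle\Phi(r_i)-\Phi(\rho_i)\rangle,$$
which is Assumption 1. In a homogeneous run, induction on $m$ and $\ell$ gives $C_\ell=r_\ell I$ and $\rho_\ell=r_{\ell-1}$, and hence (3). $\square$

### Proof of Theorem 4

Apply Lemma 8 to (1), with $A=\rho^{(m)}$ and $B=\kappa^{(m)}s^{(m-1)}$. Average over the neurons and sum over the layers $i\le\ell$. By Assumption 1, the terms $\alpha_m\langle\Phi(\rho_i)\rangle$ on the right are absorbed by the terms $\alpha_m\langle\Phi(r_i)\rangle$ with $i<\ell$ on the left. What remains is (4). For fixed weights $\kappa=1$, and the last claim follows by iteration. $\square$

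### Proof of Theorem 5

We use (3) with $\kappa=1$. The following lemma exchanges the roles of depth and time.

**Lemma 10.** *For every $L$, the sum $\sum_{\ell\le L}\Phi(r_\ell^{(m)})$ is nonincreasing in $m$.*

*Proof.* Put $q_\ell=r_\ell^{(m-1)}/r_\ell^{(m)}$, so that $q_0=1$. By (3),
$$q_\ell=q_{\ell-1}\frac{s_\ell^{(m)}}{s_\ell^{(m-1)}}=(1-\alpha_m)q_{\ell-1}+\alpha_mr_\ell^{(m-1)}.$$
Thus an iteration divides the old scales by their own moving average over the depth. Lemma 8 gives
$$\Phi(q_\ell)+\alpha_m\Phi(r_\ell^{(m)})\le\alpha_m\Phi(r_\ell^{(m-1)})+\Phi(q_{\ell-1}).$$
Sum over $\ell\le L$, and use $\Phi(q_0)=0$ and $\Phi(q_L)\ge0$. $\square$

**Existence of the limits.** We have
$$s_\ell^{(m)}=\frac{P_m}c+\sum_{n\le m}\alpha_n\frac{P_m}{P_n}r_{\ell-1}^{(n)}\ \ge\ \frac{P_m}{c}.\tag{6}$$
Suppose that $r_{\ell-1}^{(m)}$ has a positive limit. If $P>0$, then $s_\ell^{(m)}$ has a positive limit by the summability of $\alpha_n$. If $P=0$, it is a weighted average in which the weight of each fixed term tends to zero, so it converges to $\bar r_{\ell-1}$. By induction, every $\bar r_\ell$ exists and is positive.

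**The case $c>P$.** At iteration $m$, put $u_\ell=1/r_\ell^{(m)}$ and $\lambda_\ell=(1-\alpha_m)s_\ell^{(m-1)}$. Then (3) reads
$$u_0=1,\qquad u_\ell=\alpha_m+\lambda_\ell u_{\ell-1},\qquad s_\ell^{(m)}=\frac{u_\ell}{u_{\ell-1}}=\lambda_\ell+\frac{\alpha_m}{u_{\ell-1}}.\tag{7}$$
Let $m_1$ be the first $m\ge1$ with $P_m<c$.

We claim that $(s_\ell^{(m)}-P_m/c)_\ell$ is square summable for $0\le m<m_1$. This is clear for $m=0$. For $1\le m<m_1$, (6) gives $\lambda_\ell\ge P_m/c\ge1$. Hence $u_\ell\ge1+\alpha_m\ell$, and the last expression in (7) proves the induction step.

Next, suppose that at some iteration $(\lambda_\ell-\lambda)_\ell$ is square summable for a number $\lambda\in(0,1)$. Then $u_\ell$ is bounded. With $\bar u=\alpha_m/(1-\lambda)$,
$$u_\ell-\bar u=\lambda(u_{\ell-1}-\bar u)+(\lambda_\ell-\lambda)u_{\ell-1}.$$
Young's convolution inequality shows that $(u_\ell-\bar u)_\ell$ is square summable. Since $u_\ell\ge\alpha_m$, so is $(s_\ell^{(m)}-1)_\ell$.

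Apply this at $m=m_1$, with $\lambda=P_{m_1}/c$. It then applies at $m=m_1+1$, with $\lambda=1-\alpha_m$ and $\bar u=1$. Therefore $\sum_\ell\Phi(r_\ell^{(m_1+1)})<\infty$. By Lemma 10, this number bounds $\sum_{\ell\le L}\Phi(\bar r_\ell)$ for every $L$.

**The case $c\le P$.** By (6), $\bar r_\ell\le(c/P)^\ell$, which settles $c<P$. Let $c=P$, so that $\sum_n\alpha_n<\infty$. From (3),
$$\frac{s_\ell^{(m-1)}}{s_\ell^{(m)}}=\frac{1-\alpha_mr_\ell^{(m)}}{1-\alpha_m}.$$
Multiplying these identities gives
$$r_\ell^{(m)}=(P/P_m)^\ell\,Q_\ell^{(m)},\qquad Q_\ell^{(m)}=\prod_{n\le m}\prod_{i\le\ell}\big(1-\alpha_nr_i^{(n)}\big).$$
All factors lie in $(0,1)$, so $\bar r_\ell$ decreases to the full double product $Q$.

Suppose that $Q>0$. Then $\sum_{n,i}\alpha_nr_i^{(n)}<\infty$ and $r_i^{(n)}\ge Q(P/P_n)^i$. Summing over $i$ gives $\sum_n\alpha_n/(P_n-P)<\infty$. But for every $n_0$ and $n>n_0$ we have $P_n-P\le\sum_{t>n_0}\alpha_t$. So every tail of this series is at least $1$, a contradiction. Hence $Q=0$. $\square$

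### Proof of Theorem 6

Assumption 3 gives, for all $m\in I$,
$$e^{-1/4}\alpha_I\le\alpha_m\le\alpha_I,\qquad e^{-1/4}\delta_I\le\delta_m\le\delta_I.\tag{8}$$

#### The upper bound

Put $g_m=\delta_m^2/\alpha_m^2\le1/16$ and $g_I=g_{n+1}$. Theorem 4 and Lemma 9 give
$$F_\ell^{(m)}+\alpha_m\langle\Phi(r_\ell^{(m)})\rangle+\frac{\alpha_m^2}2\sum_{i\le\ell}\langle(r_i^{(m)}-1)^2\rangle\le\Big(1-\frac{\alpha_m}2\Big)F_\ell^{(m-1)}+2\ell\alpha_mg_m.\tag{9}$$
We have $F_\ell^{(0)}=0$ and $g_{m-1}\le e^{\alpha_m/4}g_m$. Since $(1-\alpha/2)e^{\alpha/4}\le1-\alpha/4$, induction on $m$ yields
$$F_\ell^{(m)}\le8\ell g_m\qquad(m\ge1).\tag{10}$$
Sum (9) over $I$. By (8) and (10),
$$\sum_{m\in I}\Big[\alpha_m\langle\Phi(r_\ell^{(m)})\rangle+\frac{\alpha_m^2}2\sum_{i\le\ell}\langle(r_i^{(m)}-1)^2\rangle\Big]\le\big(8e^{1/16}+4e^{1/2}\big)\ell g_I\le16\ell g_I.$$
Keeping the first term, averaging over $\ell$ and using (5), we get $\mathrm{Err}(I)\le16Lg_I$. Keeping the second term with $\ell=L$, we get $\mathrm{Err}(I)\le32e^{1/4}g_I/\alpha_I$. Together these give $\mathrm{Err}(I)\le42K(I)$.

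It remains to bound the error by a constant. By (1), $1-\alpha_mr^{(m)}=(1-\alpha_m)\kappa^{(m)}s^{(m-1)}/s^{(m)}$ for each neuron. Hence
$$\alpha_mr^{(m)}\le-\log(1-\alpha_mr^{(m)})\le2\alpha_m+\log s^{(m)}-\log s^{(m-1)}.$$
Sum over $I$ and average over neurons and layers. We have $|\log s|\le1+\Phi(s)$, and (10) gives $F_L^{(m)}/L\le1/2$. So the average of $\sum_{m\in I}\alpha_mr^{(m)}$ is at most $7$. By (5), $\mathrm{Err}(I)\le9$. $\square$

#### The lower bound

We prescribe the scales and solve for the drift. Put
$$\varepsilon=\min(L,1/\alpha_I)^{-1/2},\qquad b_m=\frac{\alpha_m}{1-\alpha_m},\qquad U_\ell=\varepsilon^2\ell,\qquad T_m=\sum_{t=n+1}^mb_t.$$
Then $\alpha_m\le b_m\le\frac43\alpha_m\le\min(\frac13,\frac43\varepsilon^2)$ on $I$. Also $T_n=0$ and $1\le T_{n'}<3$.

Let $x(U,T)$ be a function on $[0,\infty)\times[0,3]$ with $|x|\le1$ that vanishes when $U=0$ or $T=0$. For $n\le m\le n'$, set
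$$x_\ell^m=x(U_\ell,T_m),\qquad r_\ell^{(m)}=e^{x_\ell^m},\qquad s_\ell^{(m)}=r_{\ell-1}^{(m)}/r_\ell^{(m)}.$$
For $m\in I$, define
$$\log\kappa_\ell^{(m)}=-\big(x_\ell^m-x_{\ell-1}^m-x_\ell^{m-1}+x_{\ell-1}^{m-1}\big)+\log\big(1-b_m(r_\ell^{(m)}-1)\big).\tag{11}$$
The argument of the logarithm is positive, because $b_m\le1/3$ and $r_\ell^{(m)}\le e$. Equation (11) says that
$$(1-\alpha_m)\kappa_\ell^{(m)}s_\ell^{(m-1)}=s_\ell^{(m)}(1-\alpha_mr_\ell^{(m)}),$$
which is (3).

These scales are realized by a homogeneous run. Keep the weights fixed outside $I$, so that $s^{(n)}=1$. At iteration $m\in I$, multiply $W_\ell$ by $(\kappa_\ell^{(m)})^{-1/p}$. This divides $S_\ell^*$ by $\kappa_\ell^{(m)}$ and leaves the other $S^*_i$ unchanged.

**Lemma 11.** *There are absolute constants $\zeta_0,C,c_1>0$ with the following property. For each $0<\zeta\le\zeta_0$, some function $x$ as above satisfies*
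$$|\log\kappa_\ell^{(m)}|\le C\zeta\varepsilon b_m\quad(\ell\le L,\ m\in I),\qquad\frac1L\sum_{\ell\le L}\sum_{m\in I}b_m(x_\ell^m)^2\ge c_1\zeta^2.$$

*Proof.* All implied constants below are absolute.

If $\varepsilon\ge1/24$, take $x=\zeta T$ for $U>0$. Both terms of (11) are $O(\zeta b_m)=O(\zeta\varepsilon b_m)$. Moreover, $\sum_mb_mT_m^2\ge\int_0^1T^2dT=1/3$. From now on, let $\varepsilon<1/24$.

*The profile.* Consider
$$Y''+\frac{e^{AY}-1}{A}=0,\qquad Y(0)=1,\qquad Y'(0)=0.$$
The equation is analytic in $A$, and at $A=0$ its solution is the cosine. For small $|A|$, the solution stays on a closed energy curve and is periodic. Its period $2\pi/\Omega(A)$ is smooth in $A$, with $\Omega(0)=1$, by the implicit function theorem applied to $Y'=0$ near $2\pi$.

Hence $H(\varphi,A)=A\,Y(\varphi/\Omega(A))$ is smooth and $2\pi$-periodic in $\varphi$. It satisfies
$$\Omega(A)^2H_{\varphi\varphi}=1-e^H,\qquad H=A\cos\varphi+O(A^2),\qquad H_\varphi=O(A).\tag{12}$$

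*The phase.* Let $A(U,T)=\zeta T\tanh U$ on $\mathbb R\times[0,3]$. We solve
$$\Theta_U\Theta_T=\Omega(A)^2,\qquad\Theta(U,0)=U\tag{13}$$
by characteristics. With $\xi=\Theta_U$, these are
$$\frac{dU}{dT}=\frac{\Omega(A)^2}{\xi^2},\qquad\frac{d\xi}{dT}=\frac{\partial_U[\Omega(A)^2]}{\xi},\qquad U(0)=u,\quad \xi(0)=1.$$
At $\zeta=0$, the solution is $U=u+T$, $\xi=1$. For $\xi\in[1/2,2]$ and small $\zeta$, the first and second derivatives of the right-hand sides in $(U,\xi,\zeta)$ are bounded uniformly in $(U,T)$. Gronwall's inequality therefore gives, uniformly on $\mathbb R\times[0,3]$,
$$\xi=1+O(\zeta),\qquad\partial_uU=1+O(\zeta),\qquad\partial_u\xi=O(\zeta).$$
For small $\zeta_0$, the map $u\mapsto U$ is thus a diffeomorphism of $\mathbb R$ at each $T$. So (13) has a smooth solution on the whole strip, with $\Theta_U,\Theta_T\in[1/2,2]$ and $\Theta_{UT}=O(1)$.

*The drift.* Define $x=H(\Theta/\varepsilon,A)$. This function vanishes on both axes, and $|x|=O(\zeta)\le1$. The first derivatives of $A$ and $A_{UT}$ are $O(\zeta)$. The chain rule, (12) and (13) give $x_U,x_T=O(\zeta/\varepsilon)$ and
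$$\varepsilon^2x_{UT}=\Theta_U\Theta_TH_{\varphi\varphi}+O(\zeta\varepsilon)=1-e^x+O(\zeta\varepsilon).$$

The mixed difference in (11) is the integral of $x_{UT}$ over $[U_{\ell-1},U_\ell]\times[T_{m-1},T_m]$. This rectangle has area $\varepsilon^2b_m$. Its sides are $O(\varepsilon^2)$, so $x$ varies on it by $O(\zeta\varepsilon)$. The mixed difference therefore equals
$$b_m(1-r_\ell^{(m)})+O(\zeta\varepsilon b_m).$$
The logarithm in (11) equals $b_m(1-r_\ell^{(m)})+O(\zeta^2b_m^2)$. The leading terms cancel, which proves the first inequality of the lemma.

*The error.* Fix $\ell\ge L/2$, so that $U_\ell\ge1/2$. Consider the $m\in I$ with $T_m\ge1/2$, and put $\varphi_m=\Theta(U_\ell,T_m)/\varepsilon$. At these points $A\ge\zeta/5$, and (12) gives
$$(x_\ell^m)^2\ge\frac{\zeta^2}{25}\cos^2\varphi_m-O(\zeta^3).$$
We have $0<\varphi_m-\varphi_{m-1}\le2b_m/\varepsilon\le3\varepsilon$. The intervals $[\varphi_{m-1},\varphi_m]$ together form an interval $J$ of length $|J|\ge1/(4\varepsilon)\ge6$. Since $\cos^2$ is 1-Lipschitz,
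$$\sum_mb_m\cos^2\varphi_m\ge\frac\varepsilon2\Big(\int_J\cos^2\varphi\,d\varphi-3\varepsilon|J|\Big)\ge\frac\varepsilon2\Big(\frac{|J|-1}2-\frac{|J|}8\Big)\ge\frac{\varepsilon|J|}8\ge\frac1{32}.$$
At least half of the layers have $\ell\ge L/2$, and $\sum_m b_m<3$. The second inequality follows once $\zeta_0$ is small enough. $\square$

To finish the proof, note that $\sqrt{K(I)}=\delta_I/(\alpha_I\varepsilon)$. Apply Lemma 11 with $\zeta=c_2\min\{1,\sqrt{K(I)}\}$, where $c_2\le\zeta_0$ is a small absolute constant. By (8),
$$|\log\kappa_\ell^{(m)}|\le\tfrac43Cc_2\delta_I\le\delta_m/2.$$
Thus $|\kappa_\ell^{(m)}-1|\le\delta_m$, and the run is admissible. Finally, $(e^{x/2}-1)^2\ge x^2/8$ for $|x|\le1$, and $\alpha_m\ge\frac34b_m$. Therefore
$$\mathrm{Err}(I)\ge\tfrac3{32}c_1c_2^2\min\{1,K(I)\}.\qquad\square$$

### Proof of Corollary 7

The logarithms of $\alpha_{m-1}/\alpha_m$ and $\delta_{m-1}/\delta_m$ are $O(1/(m+m_0))$. Since $0<h<k\le1$, Assumption 3 holds for large $m_0$. For a window starting at $m$,
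$$K(I)=(m+m_0)^{2h-2k}\min\{L,(m+m_0)^h\}.$$
This tends to zero for fixed $L$, and its supremum over $L$ is $(m+m_0)^{3h-2k}$. The claims follow from Proposition 2 and Theorem 6. $\square$
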